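\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.86in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\SAMa}{\mathrm{SAM}_{\alpha}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{\bf Last-Iterate Stationarity Floors\\
in Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the long-run behavior of deterministic sharpness-aware
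minimization (SAM) with the perturbation
$$
 y_k=x_k+\rho\,\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
 \qquad 0<\alpha\leq1 .
$$
The stationarity floor $(L\rho)^{1/\alpha}$ is known to bound, in the limit,
the gradient at the best iterate. We extend this bound to all late iterates.
If $f:\R^n\to\R$ is of class $C^{4n}$, the stepsize is constant and at most
$1/L$, and the iterates stay in a fixed compact set, then
$$
 \limsup_{k\to\infty}\norm{\nabla f(x_k)}\leq(1+o(1))(L\rho)^{1/\alpha}
 \qquad(\rho\to0).
$$
No convexity, Polyak--\L{}ojasiewicz inequality, or nondegeneracy of critical
points is assumed, and the constant $1$ is optimal. If, in addition, $f$ is
real analytic and $\rho$ is small, the objective values settle within
$4(L\rho)^{2/\alpha}/L$ of a critical value. For normalized SAM on analytic
functions, these bounds double the exponents given by the general theory of
biased gradient methods. Regularity beyond $C^2$ is needed: for one $C^2$
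function on $\R^3$ and a sequence of radii tending to zero, normalized SAM has
periodic orbits on which the gradient norm reaches $\rho^{1/2+o(1)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

We are interested in the problem
$$
 \min_{x\in\R^n}f(x),
$$
where $f$ is smooth and possibly nonconvex, and $L$ denotes a Lipschitz
constant of $\nabla f$. Adly and Le~\cite{AdlyLe} study the constant-$\rho$
$\SAMa$ rule
\begin{equation}\label{eq:sam}
 y_k=x_k+\rho\frac{\nabla f(x_k)}{\norm{\nabla f(x_k)}^\alpha},
 \qquad x_{k+1}=x_k-h\nabla f(y_k),\qquad 0<h\leq\frac1L .
\end{equation}
We take $0<\alpha\leq1$, and we set $y_k=x_k$ when $\nabla f(x_k)=0$. The case
$\alpha=1$ is the normalized Sharpness-Aware Minimization method of Foret et
al.~\cite{Foret}. It is shown in \cite{AdlyLe} that
$$
 \inf_k\norm{\nabla f(x_k)}\leq\varepsilon_\alpha:=(L\rho)^{1/\alpha},
$$
and that the gradient norms converge to $\varepsilon_\alpha$ on a quadratic
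example.

Bounds of this kind are often read as convergence to a neighborhood of
stationarity. They only show that the method visits such a neighborhood. Below
the floor the objective may increase. The iterates could therefore climb a
gentle slope for a long time, fall down a steep one, and repeat this forever.
Since one normally keeps the last iterate, the relevant question is whether the
method stays at the floor.

The available answers either restrict the geometry or lose the order in
$\rho$. The nonconvex bound of Si and Yun~\cite{SiYun} concerns the average of
the squared gradient norms. Last-iterate bounds are known under strong
convexity \cite{Dai} and under the Polyak--\L{}ojasiewicz inequality
\cite{Oikonomou}. Bartlett, Long, and Bousquet~\cite{Bartlett} describe the
dynamics on convex quadratics. Wen, Ma, and Li~\cite{Wen} follow it near a
nondegenerate manifold of minimizers with a simple top eigenvalue. The
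nonconvex results of Khanh et al.~\cite{Khanh} for normalized SAM do not cover
a constant radius.

For general smooth functions, the closest result we know is due to Tadi\'c and
Doucet \cite[Theorem~2.1]{Tadic}. They consider gradient methods with vanishing
stepsizes and a bias of size $\eta$. When $f$ is analytic and the iterates stay
in a compact set, the gradients are eventually $O(\eta^{1/2})$ and the values
are within $O(\eta)$ of the set of critical values. Finite smoothness gives
smaller exponents. Bolte et al.~\cite{Bolte} treat nonsmooth semialgebraic
functions, with exponents depending on $f$. For normalized SAM we have
$\eta=L\rho$, so \cite{Tadic} gives the order $\rho^{1/2}$, far above the
floor. No analysis based only on the size of the gradient error can reach the
order $\rho$; see Section~\ref{sec:additive}.

Our contributions are listed below. The first two concern sequences that stay
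in a fixed compact set, and radii below a threshold that depends on the
problem.
\begin{itemize}
\item For $f$ of class $C^{4n}$, the rule \eqref{eq:sam} satisfies
$\limsup_k\norm{\nabla f(x_k)}\leq(1+o(1))\varepsilon_\alpha$ as $\rho\to0$
(Theorem~\ref{thm:gradient}). The constant is optimal for every $\alpha$ and
$h$. The theorem also replaces $L$ by a quantity computed from the Hessians at
critical points.

\item For analytic $f$, any perturbations with $\norm{y_k-x_k}\leq r$, and any
nonsummable stepsizes at most $1/L$, we eventually have
$$
 |f(x_k)-f_*|\leq3Lr^2,\qquad\norm{\nabla f(x_k)}\leq13Lr
$$
for some critical value $f_*$ (Theorem~\ref{thm:values}). Both orders are
optimal. The constants $3$ and $13$ do not depend on the dimension, the
conditioning, or the \L{}ojasiewicz exponent.

\item A Lipschitz gradient is not enough. For $\alpha=1$, the gradient bound
fails by a power of $\rho$ for a compactly supported $C^2$ function on $\R^3$
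(Theorem~\ref{thm:counter}).
\end{itemize}

The proofs rest on two estimates. The first is a descent inequality for
averages of the points $y_k$ over adaptively chosen blocks, which remains
useful down to gradients of order $r^2$. The second shows that the gradient
norm cannot have a sharp peak above the floor.

Section~\ref{sec:setting} fixes the assumptions, and Section~\ref{sec:blocks}
proves the block inequality. Gradients are treated in
Section~\ref{sec:gradient} and objective values in Section~\ref{sec:values}.
Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} concludes.

\section{Setting and preliminary estimates}\label{sec:setting}

The following assumption is in force in Sections~\ref{sec:setting}--\ref{sec:values}.

\medskip
\noindent\textbf{Assumption 1.}
The function $f:\R^n\to\R$ is of class $C^2$. The set $K$ is compact, contains
a critical point of $f$, and lies in the interior of a compact convex set $U$.
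On $U$, we have $\norm{\nabla^2f}\leq L$ and $\nabla^2f$ is $M$-Lipschitz
continuous, where $L,M>0$.

\medskip
We work with the more general iteration
\begin{equation}\label{eq:general}
 x_{k+1}=x_k-h_k\nabla f(y_k),\qquad 0<h_k\leq\frac1L,\qquad\sum_kh_k=\infty,
\end{equation}
and write $g_k=\nabla f(x_k)$, $s_k=\norm{g_k}$, and $t_k=\sum_{i<k}h_i$. For
$r>0$, a sequence satisfying \eqref{eq:general} is called an
\emph{$r$-trajectory} if, for all $k$,
$$
 x_k\in K,\qquad y_k\in U,\qquad
 \norm{y_k-x_k}\leq\max\Bigl\{r,\frac{s_k}{25L}\Bigr\}.
$$
This property is preserved when $r$ is increased or initial terms are
discarded. For small $\rho$, a $\SAMa$ sequence contained in $K$ is an
$r$-trajectory with $r=25^{(1-\alpha)/\alpha}\varepsilon_\alpha/L$, because
$\rho s^{1-\alpha}=r^\alpha(s/(25L))^{1-\alpha}$.

We shall use the perturbed descent inequality \cite[Lemma~1]{AdlyLe},
\begin{equation}\label{eq:descent}
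 f(x_{k+1})\leq f(x_k)-\frac{h_k}2\bigl(s_k^2-L^2\norm{y_k-x_k}^2\bigr).
\end{equation}
It follows from the usual descent lemma on $U$, the bound $h_k\leq1/L$, and the
identity $\norm q^2-2\inner gq=\norm{q-g}^2-\norm g^2$. It shows that requiring
a critical point in $K$ is no restriction: without one, there is no
$r$-trajectory for small $r$.

\begin{lemma}[Gradients from values]\label{lem:gradvalue}
Every $r$-trajectory satisfies
$$
 s_k\leq\max\Bigl\{8Lr,\;
 5\sqrt{L\bigl(f(x_k)-\inf\nolimits_{l\geq k}f(x_l)\bigr)}\Bigr\}.
$$
\end{lemma}

\begin{proof}
Suppose that $s_k>8Lr$, and let $l$ be the first index with
$t_l-t_k\geq2/(5L)$. Whenever $s_i\geq s_k/2$, we have
$L\norm{y_i-x_i}\leq s_i/4$, and hence $s_{i+1}\geq(1-\frac54Lh_i)s_i$. By
induction,
$$
 s_i\geq\bigl(1-\tfrac54L(t_i-t_k)\bigr)s_k\geq s_k/2\qquad(k\leq i<l).
$$
Summing \eqref{eq:descent} over these indices, we obtain
$f(x_k)-f(x_l)\geq\frac{15}{128}(t_l-t_k)s_k^2\geq s_k^2/(25L)$.
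\end{proof}

\subsection{Near-critical values}

For $\nu>0$, let $\ell(\nu)$ be the Lebesgue measure of the compact set
$$
 V(\nu)=\bigl\{f(z)+u:\ z\in U,\ \norm{\nabla f(z)}\leq\nu,\ |u|\leq\nu^{3/2}\bigr\}.
$$
Two conditions on $f$ will be used.
\begin{itemize}
\item[(S)] $\ell(\nu)=o(\nu^{3/4})$ as $\nu\to0$.
\item[(\L)] There are a finite set $\mathcal C$ of critical values and
constants $A>0$ and $p\in(1,2)$ such that
$\dist(f(z),\mathcal C)\leq A\norm{\nabla f(z)}^p$ for all $z\in U$.
\end{itemize}

\begin{proposition}\label{prop:classes}
Real analytic functions satisfy \textup{(\L)}, and \textup{(\L)} implies
\textup{(S)}. Functions of class $C^{4n}$ satisfy \textup{(S)}.
\end{proposition}

\begin{proof}
Near a critical point $\bar z$ of an analytic function, the \L{}ojasiewicz
inequality \cite{Loj} gives
$|f(z)-f(\bar z)|^\theta\leq C\norm{\nabla f(z)}$ for some $\theta\in(0,1)$,
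which may be increased. Finitely many such neighborhoods cover the critical
points in $U$, and the gradient is bounded away from zero on the rest of $U$.
This proves (\L). Under (\L), we have
$\ell(\nu)\leq2|\mathcal C|(A\nu^p+\nu^{3/2})$.

For the last claim we use Yomdin's quantitative Sard theorem
\cite{Yomdin,YomdinComte} in the following form. If $f$ is of class $C^m$ and
$B$ is a closed ball, there is $C$ such that, for $0<\delta\leq1$, the set
$\{f(z):z\in B,\ \norm{\nabla f(z)}\leq\delta^{m-1}\}$ is covered by at most
$C\delta^{-n}$ intervals of length $\delta^m$. Take $B\supset U$, $m=4n$, and
$\nu=\delta^{m-1}$. Since $\nu^{3/2}\leq\delta^m$, we get
$\ell(\nu)\leq3C\nu^{3n/(4n-1)}=o(\nu^{3/4})$.
\end{proof}

For a bounded real sequence, put $\osc a_k=\limsup a_k-\liminf a_k$. Every
level strictly between these two limits is crossed upward. Therefore, for a
measurable set $V$,
\begin{equation}\label{eq:crossing}
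 \text{if }[a_k,a_{k+1}]\subset V\text{ whenever }a_{k+1}>a_k,
 \text{ then }\osc a_k\leq\operatorname{meas}V .
\end{equation}
This gives a first, qualitative estimate in the spirit of \cite{Tadic}.

\begin{lemma}\label{lem:coarse}
Assume \textup{(S)} and let $\eta>0$. If $r$ is small enough, every
$r$-trajectory satisfies $\osc f(x_k)\leq\eta$ and $\limsup s_k\leq\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, the objective can increase at step $k$ only if
$s_k<L\norm{y_k-x_k}$. In that case $\norm{y_k-x_k}\leq r$, so $s_k<Lr$ and the
increase is at most $Lr^2/2\leq(Lr)^{3/2}$ for small $r$. Thus
$\osc f(x_k)\leq\ell(Lr)$ by \eqref{eq:crossing}, and
Lemma~\ref{lem:gradvalue} gives the second claim.
\end{proof}

\section{A descent estimate below the floor}\label{sec:blocks}

Inequality \eqref{eq:descent} treats $\nabla f(y_k)-\nabla f(x_k)$ as an
arbitrary vector of length at most $Lr$. We now use the fact that this error
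comes from moving the evaluation point.

\subsection{Comparison with a quadratic model}

On a quadratic function, such errors do not accumulate, even if the Hessian is
singular or indefinite. The proof uses the forward and backward solutions
familiar from shadowing theory.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let \eqref{eq:general} hold with $\norm{y_k-x_k}\leq r$ for $a\leq k<b$. Let
$Q$ be a quadratic polynomial with Hessian $H$ such that $\norm H\leq L$ and
$$
 \sum_{k=a}^{b-1}h_k\norm{\nabla f(y_k)-\nabla Q(y_k)}\leq\frac r{10}.
$$
Then there are points $\xi_a,\ldots,\xi_b$ with
$\xi_{k+1}=\xi_k-h_k\nabla Q(\xi_k)$ and
$$
 \norm{x_k-\xi_k}\leq2\sqrt n\,r,\qquad
 \bigl|\inner{H(x_k-\xi_k)}{x_k-\xi_k}\bigr|\leq\tfrac{11}2Lr^2 .
$$
\end{lemma}

\begin{proof}
Put $E_k=\sum_{a\leq i<k}h_i(\nabla f(y_i)-\nabla Q(y_i))$ and
$w_k=y_k-x_k-E_k$. Then $\norm{E_k}\leq0.1\,r$ and $\norm{w_k}\leq1.1\,r$. For
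any solution of
$$
 v_{k+1}=v_k-h_kH(v_k+w_k),
$$
the points $\xi_k=x_k+E_k-v_k$ satisfy the required recursion.

We solve this equation coordinate by coordinate in an orthonormal eigenbasis of
$H$, and mark a coordinate by its eigenvalue $\lambda$. We impose
$v_a^\lambda=0$ if $\lambda\geq0$, and $v_b^\lambda=0$ if $\lambda<0$. For
fixed $k$, this gives $v_k^\lambda=-\sum_i\pi_iw_i^\lambda$, where
$$
 \pi_i=
 \begin{cases}
 h_i\lambda\prod_{i<l<k}(1-h_l\lambda)&(\lambda\geq0,\ a\leq i<k),\\[2pt]
 h_i|\lambda|\prod_{k\leq l\leq i}(1+h_l|\lambda|)^{-1}&(\lambda<0,\ k\leq i<b),
 \end{cases}
$$
and $\pi_i=0$ otherwise. These weights are nonnegative, and their sum
telescopes to at most $1$. Hence $|v_k^\lambda|\leq1.1\,r$, which proves the
first bound.

Let $d_i$ be the distance from $t_k$ to $[t_i,t_{i+1}]$. Since
$h_l|\lambda|\leq1$,
$$
 |\lambda|\pi_i\leq h_i\lambda^2e^{-|\lambda|d_i/2}\leq h_i\varphi(d_i),
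 \qquad\varphi(d):=\min\Bigl\{L^2,\frac9{4d^2}\Bigr\}.
$$
The function $\varphi$ is nonincreasing and $h_i\leq1/L$. Thus the sum of
$h_i\varphi(d_i)$, over $i<k$ or over $i\geq k$, is at most
$\int_0^\infty\varphi+\varphi(0)/L=4L$. Let $H_\pm$ be the positive and
negative parts of $H$. From
$(v_k^\lambda)^2\leq\sum_i\pi_i(w_i^\lambda)^2$ we obtain
$\inner{H_\pm v_k}{v_k}\leq4L(1.1\,r)^2$. Therefore
$\lVert H_\pm^{1/2}(x_k-\xi_k)\rVert\leq2.3\sqrt L\,r$, and the second bound
follows.
\end{proof}

\subsection{Block averages}

Consider an $r$-trajectory such that $s_k\leq25Lr$ for all $k$, and put
$$
 \kappa=300\sqrt n,\qquad R=\kappa r,\qquad T_{\max}=\frac r{480MR^2}.
$$
Then $\norm{y_k-x_k}\leq r$ and $\norm{\nabla f(y_k)}\leq LR$, so each step has
length at most $R$. Fix $T$ with $1/L\leq T\leq T_{\max}$, which is possible
for small $r$.

Let $k_0=0$, and let $k_{j+1}$ be the first index $k>k_j$ for which
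$$
 \norm{x_k-x_{k_j}}\geq R\qquad\text{or}\qquad t_k-t_{k_j}\geq T .
$$
Block $j$ is the set $I_j=\{k_j,\ldots,k_{j+1}-1\}$. Its duration,
displacement, and average evaluation point are
$$
 T_j=t_{k_{j+1}}-t_{k_j},\qquad D_j=x_{k_{j+1}}-x_{k_j},\qquad
 z_j=\frac1{T_j}\sum_{k\in I_j}h_ky_k\in U .
$$
We call the block \emph{moving} if $\norm{D_j}\geq R$, and \emph{resting}
otherwise. A resting block has $T_j\geq T$. Every block satisfies
\begin{equation}\label{eq:blockbasic}
 \frac1L\leq T_j\leq2T,\qquad\norm{D_j}\leq2R,\qquad MR^2\leq\frac R{240\,T_j}.
\end{equation}
Our substitute for the objective value is
$$
 W_j=f(z_j)-\frac1{2T_j}\inner{D_j}{z_{j+1}-z_j}.
$$

\begin{proposition}[Block descent]\label{prop:block}
In this setting, the following statements hold for every $j\geq1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\nabla f(z_j)}\leq3R/T_j$, and both $W_{j-1}$ and $W_j$ lie within
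$15R^2/T_j$ of $f(z_j)$.
\item If block $j$ is moving, then $W_j\leq W_{j-1}-R^2/(4T_j)$.
\item For every $k\in I_j$,
$$
 |f(x_k)-W_j|\leq\frac{11}4Lr^2+\frac{28R^2}{\min\{T_{j-1},T_j,T_{j+1}\}} .
$$
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The points $y_k$ of block $j$ lie within $2R$ of $x_{k_j}$, and those of
the two adjacent blocks lie within $4R$ of it. Hence
$\norm{z_{j\pm1}-z_j}\leq6R$, and $Z:=z_{j+1}-z_{j-1}$ has norm at most $8R$.

Expand $\nabla f(y_k)$ at $z_j$ and average over $I_j$ with the weights
$h_k/T_j$. The linear term cancels, and the variance of the $y_k$ is at most
$(2R)^2$. Thus, for every block,
\begin{equation}\label{eq:average}
 \norm{\nabla f(z_j)+D_j/T_j}\leq2MR^2 .
\end{equation}
With \eqref{eq:blockbasic}, this bounds $\nabla f(z_j)$. The trapezoidal rule
gives
$$
 \Bigl|f(z_j)-f(z_{j-1})-\tfrac12\inner{\nabla f(z_{j-1})+\nabla f(z_j)}{z_j-z_{j-1}}\Bigr|
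 \leq\frac M{12}(6R)^3=18MR^3 .
$$
Replacing the two gradients by means of \eqref{eq:average} costs at most
$12MR^3$. By the definition of $W_j$, the result is
\begin{equation}\label{eq:increment}
 \Bigl|W_j-W_{j-1}+\frac{\inner{D_j}Z}{2T_j}\Bigr|\leq30MR^3\leq\frac{R^2}{8T_j}.
\end{equation}
In particular $|W_j-W_{j-1}|\leq9R^2/T_j$. Since
$|W_j-f(z_j)|\leq6R^2/T_j$, part (a) follows.

(b) Let $Q$ be the second-order Taylor polynomial of $f$ at $x_{k_j}$, with
Hessian $H$. Blocks $j-1$, $j$, $j+1$ last at most $6T$ in total, and on them
$\norm{\nabla f(y_k)-\nabla Q(y_k)}\leq8MR^2$. As $48MR^2T\leq r/10$,
Lemma~\ref{lem:shadow} provides points $\xi_k$ for $k_{j-1}\leq k\leq k_{j+2}$.
They satisfy
\begin{equation}\label{eq:modelgradient}
 \nabla Q(\xi_{k+1})=(I-h_kH)\nabla Q(\xi_k),\qquad I-h_kH\succeq0 .
\end{equation}
In an eigenbasis of $H$, no coordinate of $\nabla Q(\xi_k)$ changes sign, so
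every coordinate of $\xi_k$ is monotone in $k$.

Define $D_i'$, $z_i'$, and $Z'$ in the same way as $D_i$, $z_i$, and $Z$, with
$\xi_k$ in place of both $x_k$ and $y_k$. Since
$$
 Z'-D_j'=(z_{j+1}'-\xi_{k_{j+1}})+(\xi_{k_j}-z_{j-1}'),
$$
monotonicity gives $\langle D_j',Z'-D_j'\rangle\geq0$. Put
$\omega=\sqrt n\,r=R/300$. For the three blocks we have
$\norm{D_i-D_i'}\leq4\omega$ and $\norm{D_i'}\leq3R$. Moreover,
$\norm{Z-Z'}\leq6\omega$ and $\norm{Z-D_j}\leq10R$. Consequently,
$$
 \inner{D_j}{Z-D_j}\geq\langle D_j',Z'-D_j'\rangle-4\omega\cdot10R-3R\cdot10\omega
 \geq-\frac{R^2}4 .
$$
For a moving block this yields $\inner{D_j}Z\geq3R^2/4$, and
\eqref{eq:increment} proves (b).

(c) We keep $Q$ and $\xi_k$, whose construction applies to any block
$j\geq1$. Let $\theta=\min\{T_{j-1},T_j,T_{j+1}\}$ and $k\in I_j$. By
\eqref{eq:modelgradient}, a coordinate of $\nabla Q(\xi_i)$ with
$\lambda\geq0$ is nonincreasing in absolute value. At $i=k$, it is therefore
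bounded in absolute value by the same coordinate of $D_{j-1}'/T_{j-1}$. A
coordinate with $\lambda<0$ is nondecreasing in absolute value, and is bounded
in the same way by that of $D_{j+1}'/T_{j+1}$. Hence
$\norm{\nabla Q(\xi_k)}\leq6R/\theta$.

We also have $\norm{\nabla Q(z_j)}\leq4R/\theta$ and
$\norm{\xi_k-z_j}\leq4R$. The trapezoidal rule is exact for $Q$, so
$|Q(\xi_k)-Q(z_j)|\leq20R^2/\theta$. Expanding $Q$ at $\xi_k$ and using
Lemma~\ref{lem:shadow}, we get
$$
 |Q(x_k)-Q(\xi_k)|\leq R^2/\theta+\tfrac{11}4Lr^2 .
$$
The errors $|f-Q|$ at $x_k$ and $z_j$ add up to at most
$\frac32MR^3\leq R^2/\theta$. Together with $|W_j-f(z_j)|\leq6R^2/\theta$,
these estimates prove (c).
\end{proof}

For $T=T_{\max}$, the quantity $W_j$ can increase only where
$\norm{\nabla f(z_j)}=O(r^2)$. The corresponding threshold in
\eqref{eq:descent} is $Lr$.

\section{The \texorpdfstring{constant-$\rho$}{constant-rho} rule and its
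last-iterate floor}\label{sec:gradient}

In this section $\alpha\in(0,1]$ and $h\in(0,1/L]$ are fixed. Define
\begin{equation}\label{eq:Lambda}
 \Lambda_*=\max\bigl\{\max(h\lambda^2,-\lambda):\
 x\in K,\ \nabla f(x)=0,\ \lambda\text{ is an eigenvalue of }\nabla^2f(x)\bigr\}.
\end{equation}
Then $0\leq\Lambda_*\leq L$. For normalized SAM on a convex quadratic, the
level $h\lambda_{\max}^2\rho$ already appears in \cite{Bartlett}.

\begin{lemma}[No sharp peak above the floor]\label{lem:peak}
Let $\Lambda>\Lambda_*$. There are $\delta\in(0,\frac12)$ and $S_0,c,C>0$ with
the following property. Suppose that
$(\Lambda\rho)^{1/\alpha}\leq S\leq S_0$, and that a $\SAMa$ sequence in $K$
satisfies $0<s_{k-1}\leq(1+\delta)S$ and $|s_k-S|\leq\delta S$. Then
\begin{align}
 f(x_{k+1})&\leq f(x_k)-cS^2,\label{eq:peak1}\\
 s_{k+1}-s_k&\geq\min\{0,s_k-s_{k-1}\}-CS^2 .\label{eq:peak2}
\end{align}
\end{lemma}

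\begin{proof}
Choose $\Lambda_1\in(\Lambda_*,\Lambda)$ and $\tau\in(\Lambda_1/\Lambda,1)$,
and put $\eta=h\Lambda_1(1-\tau)^2/2$. Take $\delta$ so small that
$(1-\delta)^{-\alpha}\leq\tau\Lambda/\Lambda_1$ and
$(1+\delta)/(1-\delta)\leq1+\eta$. Then
$$
 \mu:=\rho s_k^{-\alpha}\leq\frac\tau{\Lambda_1},\qquad
 \sigma:=\frac{s_{k-1}}{s_k}\leq1+\eta .
$$
Let $H=\nabla^2f(x_k)$. By compactness of $K$, if $S_0$ is small, every
eigenvalue $\lambda$ of $H$ satisfies
$\max(h\lambda^2,-\lambda)\leq\Lambda_1$. Therefore
\begin{equation}\label{eq:ab}
 a:=1-h\lambda\in[0,2],\qquad b:=h\mu\lambda^2\in[0,\tau],\qquad
 1+\mu\lambda\geq1-\tau .
\end{equation}

The perturbations at steps $k-1$ and $k$ have length at most $2S/\Lambda$. All
points involved in these two steps are thus within $O(S)$ of $x_k$. Taylor's
formula gives
$$
 g_k=P'g_{k-1}+O(S^2),\qquad g_{k+1}=Pg_k+O(S^2),
$$
where $P=I-hH-h\mu H^2$ and $P'=I-hH-h\mu\sigma^{-\alpha}H^2$. The constants in
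$O(\cdot)$ do not depend on $\sigma$. The eigenvalues of $P$ and $P'$ are
$m=a-b$ and $m'=a-b\sigma^{-\alpha}$, and $\norm P\leq2$. Similarly,
$$
 f(x_{k+1})-f(x_k)=-\frac h2\inner{(I+\mu H)(I+P)g_k}{g_k}+O(S^3)
 \leq-\frac h2(1-\tau)^2s_k^2+O(S^3),
$$
which proves \eqref{eq:peak1}.

To prove \eqref{eq:peak2}, put $v=P'g_{k-1}$, so that
$\norm v=s_k+O(S^2)$ and $\norm{Pv}=s_{k+1}+O(S^2)$. Suppose that positive
numbers $c_1,c_2,c_3$ satisfy $c_1|m|+c_2/|m'|\geq c_3$ for all eigenvalues
with $m'\neq0$. Multiply by the absolute value of the corresponding coordinate
of $v$, noting that this coordinate vanishes if $m'=0$. The triangle inequality
then gives
\begin{equation}\label{eq:threepoint}
 c_3\norm v\leq c_1\norm{Pv}+c_2s_{k-1}.
\end{equation}

\emph{Case $\sigma\leq1$.} We claim that
$$
 \sigma|m|+\frac1{\sigma|m'|}\geq2-(1-\sigma)\tau .
$$
If $m'>0$, then $m\geq m'$ and the left-hand side is at least $2$. If $m'<0$,
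then $\sigma|m'|=b\sigma^{1-\alpha}-a\sigma\leq b-a\sigma$. Since
$1/u\geq2-u$ for $u>0$, the left-hand side is at least
$\sigma(b-a)+2-b+a\sigma=2-(1-\sigma)b$. This proves the claim. As
$s_{k-1}/\sigma=s_k$, inequality \eqref{eq:threepoint} becomes
$$
 \sigma(s_{k+1}-s_k)\geq(1-\sigma)(1-\tau)s_k-O(S^2).
$$
For $\sigma\leq1/2$, the right-hand side is positive when $S_0$ is small. For
$\sigma>1/2$, we divide by $\sigma$. In both cases
$s_{k+1}-s_k\geq-O(S^2)$.

\emph{Case $1<\sigma\leq1+\eta$.} Now \eqref{eq:ab} also holds with
$\mu\sigma^{-\alpha}$ in place of $\mu$. Hence $|m'|\leq2$ and
$$
 |1-m'|=h|\lambda|(1+\mu\sigma^{-\alpha}\lambda)\geq h|\lambda|(1-\tau),\qquad
 1+m'\geq1-\tau\geq h|\lambda|(1-\tau).
$$
It follows that
$$
 |m'|+\frac1{|m'|}-2=\frac{(1-|m'|)^2}{|m'|}
 \geq\frac{h^2\lambda^2(1-\tau)^2}2\geq b\eta\geq|m-m'| .
$$
Thus $|m|+1/|m'|\geq2$, and \eqref{eq:threepoint} gives
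$2s_k\leq s_{k+1}+s_{k-1}+O(S^2)$.
\end{proof}

A peak of height $S$ must therefore last for about $S^{-1/2}$ steps, during
which the objective loses about $S^{3/2}$. Proposition~\ref{prop:block} shows
that the method cannot climb back by that amount.

\begin{theorem}[Last-iterate floor]\label{thm:gradient}
Let Assumption~1 hold, and suppose that $f$ is of class $C^{4n}$ or, more
generally, satisfies \textup{(S)}. Let $0<\alpha\leq1$, $0<h\leq1/L$, and
$\Lambda>\Lambda_*$. There is $\bar\rho>0$ such that, for
$0<\rho\leq\bar\rho$, every sequence generated by \eqref{eq:sam} and contained
in $K$ satisfies
$$
 \limsup_{k\to\infty}\norm{\nabla f(x_k)}\leq(\Lambda\rho)^{1/\alpha}.
$$
In particular, the left-hand side is at most $(1+o(1))(L\rho)^{1/\alpha}$ as
$\rho\to0$, uniformly over these sequences.
\end{theorem}

\begin{proof}
Suppose that $S:=\limsup s_k>(\Lambda\rho)^{1/\alpha}$. By
Lemma~\ref{lem:coarse}, we can make $S$ as small as we wish by decreasing
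$\bar\rho$. The constants below do not depend on $\rho$ or on the sequence. No
$s_k$ vanishes, since the sequence would then be eventually constant with zero
gradient. After discarding initial terms, we have $s_k\leq S+S^2$ for all $k$.

We first bound the oscillation of the objective from above. Put
$r=2S\max\{1/\Lambda,1/L\}$. Then $\norm{y_k-x_k}\leq r$ and $s_k\leq Lr$, so
Proposition~\ref{prop:block} applies with $T=T_{\max}$, which is a constant
multiple of $1/S$. The sequence $(W_j)$ is bounded by part (a). If
$W_j>W_{j-1}$, then block $j$ is resting by part (b), and $T_j\geq T_{\max}$.
Part (a) then shows that $\norm{\nabla f(z_j)}=O(S^2)$ and that $W_{j-1}$ and
$W_j$ are within $O(S^3)$ of $f(z_j)$. Hence
$[W_{j-1},W_j]\subset V(C_1S^2)$ for a constant $C_1$. By
\eqref{eq:crossing}, part (c), and $T_j\geq1/L$,
\begin{equation}\label{eq:oscupper}
 \osc f(x_k)\leq\ell(C_1S^2)+O(S^2)=o(S^{3/2}).
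\end{equation}

We now bound it from below. There are arbitrarily large $k$ with
$s_k\geq S-S^2$, and for them $s_k-s_{k-1}\geq-2S^2$. With the constants of
Lemma~\ref{lem:peak}, let
$$
 N=\Bigl\lfloor\sqrt{\delta/((1+C)S)}\Bigr\rfloor .
$$
Induction based on \eqref{eq:peak2} gives, for $0\leq i<N$,
$$
 s_{k+i}-s_{k+i-1}\geq-(2+Ci)S^2,\qquad
 s_{k+i}\geq S-(1+C)(i+1)^2S^2\geq(1-\delta)S .
$$
Thus \eqref{eq:peak1} holds at all these indices, and
$f(x_k)-f(x_{k+N})\geq cNS^2$. Since $k$ is arbitrarily large,
$\osc f(x_k)\geq c'S^{3/2}$ for a constant $c'>0$. For small $S$, this
contradicts \eqref{eq:oscupper}.
\end{proof}

\begin{remark}
The confinement to $K$ is automatic in a standard situation. Suppose that
$\nabla f$ is globally $L$-Lipschitz, $f$ is coercive, and $\norm{\nabla f}$ is
bounded away from zero outside a ball. By \eqref{eq:descent}, the objective
increases only when $s_k<\varepsilon_\alpha$, and then by at most
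$\varepsilon_\alpha^2/(2L)$. For small $\rho$, all sequences starting in a given
bounded set therefore remain in one compact sublevel set.
\end{remark}

\section{A floor for the objective values}\label{sec:values}

We return to general $r$-trajectories, with variable stepsizes and arbitrary
perturbation directions. We assume (\L) and put
$$
 \beta=\frac p{2-p}>1 .
$$
This is the exponent in the classical \L{}ojasiewicz rate $O(t_k^{-\beta})$ for
the values of exact gradient descent.

\begin{lemma}[Improvement by one scale]\label{lem:contract}
Assume \textup{(\L)}. There are $\bar r,C>0$ with the following property. If
$r\leq\bar r$, $f_*\in\mathcal C$, and an $r$-trajectory satisfies
$|f(x_k)-f_*|\leq12Lr^2$ for all $k$, then
$$
 |f(x_k)-f_*|\leq3Lr^2\qquad\text{whenever }t_k\geq Cr^{-2/\beta}.
$$
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gradvalue} gives $s_k\leq5\sqrt{24}\,Lr\leq25Lr$, so the block
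construction applies. Put $\eta=1/(900\kappa^2)$ and $T=C_1R^{-1/\beta}$. Since
$1+1/\beta=2/p$, we can choose $C_1$ so that, for $R\leq1$,
\begin{equation}\label{eq:choiceT}
 A(3R/T)^p+15R^2/T\leq\eta LR^2 .
\end{equation}
Since $1/\beta<1$, we have $1/L\leq T\leq T_{\max}$ when $\bar r$ is small.

By parts (a) and (c) of Proposition~\ref{prop:block}, both $W_j$ and $f(z_j)$
are within $O(R^2)$ of $f_*$ for $j\geq1$. For small $\bar r$, the element of
$\mathcal C$ nearest to $f(z_j)$ is therefore $f_*$. If block $j\geq1$ is
resting, then part (a), (\L), and \eqref{eq:choiceT} give
\begin{equation}\label{eq:resting}
 |W_{j-1}-f_*|\leq\eta LR^2,\qquad|W_j-f_*|\leq\eta LR^2 .
\end{equation}

A moving block lowers $W$ by at least $R^2/(8T)$, so at most $O(T)$ consecutive
blocks are moving. Hence there are infinitely many resting blocks, and the
first one with index $j_*\geq1$ ends by time $O(T^2)=O(r^{-2/\beta})$.

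Between two successive resting blocks $W$ decreases, and its first and last
values satisfy \eqref{eq:resting}. Thus $|W_j-f_*|\leq\eta LR^2$ for all
$j\geq j_*-1$. Part (b) now gives $1/T_j\leq8\eta L$ for every moving block
$j\geq j_*$. By \eqref{eq:choiceT}, resting blocks satisfy the same bound. For
$j>j_*$ and $k\in I_j$, part (c) yields
$$
 |f(x_k)-f_*|\leq\tfrac{11}4Lr^2+(28\cdot8+1)\eta LR^2=3Lr^2 .
$$
\end{proof}

\begin{theorem}[Objective floor]\label{thm:values}
Let Assumption~1 hold, and suppose that $f$ is real analytic or, more
generally, satisfies \textup{(\L)}. There are $0<\hat r\leq\bar r$ and $C>0$,
independent of the stepsizes, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $r\leq\bar r$ and $f_*\in\mathcal C$. If an $r$-trajectory satisfies
$|f(x_k)-f_*|\leq3L\bar r^2$ for all $k$, then
$$
 |f(x_k)-f_*|\leq\max\bigl\{3Lr^2,\;Ct_k^{-\beta}\bigr\}\qquad(k\geq1).
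$$
\item For every $r$-trajectory with $r\leq\hat r$, there is a critical value
$f_*\in\mathcal C$ such that, for all large $k$,
$$
 |f(x_k)-f_*|\leq3Lr^2,\qquad\norm{\nabla f(x_k)}\leq13Lr .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\bar r$ from Lemma~\ref{lem:contract}. Let $r_i=2^ir$ for
$0\leq i\leq N$, where $\bar r/2<r_N\leq\bar r$. We have
$3L\bar r^2\leq12Lr_N^2$ and $3Lr_{i+1}^2=12Lr_i^2$. The lemma can thus be
applied to successive tails with the radii $r_N,\ldots,r_0$. The waiting times
form a geometric progression, so there is $C'$ such that
$$
 |f(x_k)-f_*|\leq3Lr_i^2\qquad\text{whenever }t_k\geq C'r_i^{-2/\beta}.
$$
Given $k\geq1$, take the smallest $i$ for which this condition holds. If $i=0$,
the bound is $3Lr^2$. If $i>0$, minimality gives $r_i^2<4(C'/t_k)^\beta$. If
there is no such $i$, then $\bar r^2<4(C'/t_k)^\beta$ and we use the
hypothesis.

(ii) Choose $\eta>0$ with $\eta+A\eta^p<3L\bar r^2$. If $\hat r$ is small,
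Lemma~\ref{lem:coarse} and (\L) provide $f_*\in\mathcal C$ such that
$\limsup|f(x_k)-f_*|\leq\eta+A\eta^p$. Part (i), applied to a tail, gives the
first bound. The second follows from Lemma~\ref{lem:gradvalue}, because
$5\sqrt6<13$.
\end{proof}

\begin{corollary}\label{cor:values}
Under the assumptions of Theorem~\ref{thm:values}, let $0<\alpha\leq1$ and
$0<h\leq1/L$. If $\rho$ is small enough, then for every sequence generated by
\eqref{eq:sam} and contained in $K$ there is a critical value $f_*$ such that
$$
 |f(x_k)-f_*|\leq\frac4L(L\rho)^{2/\alpha}\qquad\text{for all large }k .
$$
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gradient}, eventually $s_k\leq1.1\,\varepsilon_\alpha$, and
then $\norm{y_k-x_k}\leq1.1\,\varepsilon_\alpha/L$. Apply
Theorem~\ref{thm:values}(ii) to a tail with this value of $r$.
\end{proof}

\begin{remark}[Vanishing perturbations]
Under the same assumptions, replace $\rho$ in \eqref{eq:sam} by
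$\rho_k=\rho(k+1)^{-\gamma}$, where $0<\gamma\leq\alpha/2$. If the sequence
stays in $K$, part (i) applies for large $k$ to the tail starting at
$\lfloor k/2\rfloor$. Since $\beta>1$, it gives
$|f(x_k)-f_*|=O(\rho_k^{2/\alpha})$. Lemma~\ref{lem:gradvalue} then gives
$s_k=O(\rho_k^{1/\alpha})$ along the whole sequence.
\end{remark}

\section{Examples and counterexamples}\label{sec:examples}

\subsection{Quadratic and Rosenbrock functions}

For $f(x)=Lx^2/2$, $h=1/L$, and $x_0\neq0$, it is shown in \cite{AdlyLe} that
$s_k\to\varepsilon_\alpha$. Hence $f(x_k)\to\varepsilon_\alpha^2/(2L)$. For any
$h\leq1/L$, take instead $f(x)=-Lx^2/2$ near the origin. The point
$x=\varepsilon_\alpha/L$ has $y=0$, so it is a fixed point of \eqref{eq:sam}
with gradient norm $\varepsilon_\alpha$. These examples show that the factor
$1$ in Theorem~\ref{thm:gradient} is optimal. So are the orders in $r$ and
$\rho$ in Theorem~\ref{thm:values} and Corollary~\ref{cor:values}.

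The constant $\Lambda_*$ can be much smaller than $L$. The Rosenbrock function
has a single critical point, where $\lambda_{\max}\simeq1001.6$. The experiment
in \cite{AdlyLe} uses $h=5\cdot10^{-4}$ and $\rho=10^{-5}$, which gives
$\Lambda_*\simeq501.6$. The resulting levels are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $(L\rho)^{1/\alpha}$ with $L=2000$ & $(\Lambda_*\rho)^{1/\alpha}$
 & final gradient norm in \cite{AdlyLe}\\
\hline
$\alpha=1$ & $2\cdot10^{-2}$ & $5.02\cdot10^{-3}$ & $3.35\cdot10^{-3}$\\
$\alpha=1/2$ & $4\cdot10^{-4}$ & $2.52\cdot10^{-5}$ & $1.12\cdot10^{-5}$\\
\hline
\end{tabular}
\end{center}
This comparison is only an illustration, since we have not computed $\bar\rho$
for this function.

\subsection{Additive gradient errors}\label{sec:additive}

Theorem~\ref{thm:values} is false for the iteration
$x_{k+1}=x_k-h(\nabla f(x_k)+e_k)$ with $\norm{e_k}\leq\eta=Lr$. Consider
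$f(u,v)=(v^2-u^4)^2$ near the origin, a small $a>0$, and $\eta=16a^7$. The
gradient has norm at most $\eta/2$ on the segment $[0,a]\times\{0\}$, and it
vanishes on the parabola $v=u^2$. Near these two curves, the errors can produce
any sufficiently short step.

We can thus go from the origin to $(a,v_0)$ with $v_0>0$ very small. From
there, let the errors cancel $\partial_uf$, whose size is at most $8a^7$. Then
$v$ increases toward $a^2$ in steps of order at most $a^6$, and
$|\partial_vf|\geq a^6$ when $v$ is near $a^2/2$. Finally we return to the
origin along the parabola. On this periodic orbit the gradient reaches the
order $\eta^{6/7}$, and the objective oscillates by an amount of order
$a^8\asymp\eta^{8/7}$.

\subsection{A \texorpdfstring{$C^2$}{C2} function in dimension three}

The last example satisfies the hypotheses of \cite{AdlyLe}, so its best
iterates approach or pass below the floor.

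\begin{theorem}[Recurrent gradient bursts]\label{thm:counter}
Let $L>0$ and $0<h\leq1/L$. There are a compactly supported function
$f\in C^2(\R^3)$ with $L$-Lipschitz gradient and radii $\rho_j\to0$ with the
following property. For each $j$, the rule \eqref{eq:sam} with $\alpha=1$ and
$\rho=\rho_j$ has a periodic orbit in the support of $f$ on which
$$
 \limsup_{k\to\infty}\norm{\nabla f(x_k)}\geq\rho_j^{1/2+o(1)}\qquad(j\to\infty).
$$
\end{theorem}

\begin{proof}
We first prove the following claim. For each $\eta\in(0,1]$ there are
$\rho,c>0$ such that, for every large $w$, some $F\in C^\infty(\R^3)$ has these
properties:
\begin{itemize}
\item $\norm{\nabla^2F}\leq\eta$, and $F$ is supported in
$B_w=[-3w,3w]\times[-2w^2,2w^2]\times[-3w,3w]$;
\item normalized SAM for $F$, with stepsize $1$ and radius $\rho$, has a
periodic orbit with all $x_k,y_k\in B_w$, on which $\norm{\nabla F}$ reaches
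$cw$.
\end{itemize}

Fix a smooth function $\chi$ with compact support in the open unit ball, equal
to $1$ near the origin. The \emph{correction}
$x\mapsto\inner a{x-q}\chi((x-q)/\delta)$ is supported in the ball of radius
$\delta$ around $q$ and has gradient $a$ at $q$. Its Hessian is bounded by
$C_0\norm a/\delta$ for a constant $C_0\geq1$. Put $D=12C_0/\eta$, choose an
integer $m\geq(4D+1)^2$, and let $\rho=mD$.

\emph{The descent.} Let $\phi$ and $\psi$ be smooth even functions supported in
$[-1,1]$, with $\phi'<0$ on $(0,1)$ and $\psi=1$ near $0$. For $w\geq8\rho$,
define
$$
 G(x)=\gamma w^2\,\phi(x_1/w)\,\psi(x_2/w^2)\,\psi(x_3/w),
$$
where $\gamma>0$ is small and independent of $w$. Then
$\norm{\nabla^2G}=O(\gamma)$. At a point $(u,0,0)$ with $2\rho\leq u<w$, the
SAM step for $G$ stays on the first axis and is given by
$$
 u\longmapsto u+\gamma w\,\bigl|\phi'\bigl((u-\rho)/w\bigr)\bigr| .
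$$
These increments are bounded away from zero, and they are at most $w/4$ for
small $\gamma$. Starting from $u_0=2\rho$, the iterates therefore visit
$[w/4,w/2]$, where $\norm{\nabla G}\geq cw$ with $c>0$ independent of $w$.
After finitely many steps they leave $[2\rho,w)$ at a point $u_*\in[w,5w/4]$.

\emph{The return.} In the plane $x_3=0$, consider the polygonal path with
vertices
$$
 (u_*,0),\quad(u_*,w^2),\quad(u_0,w^2),\quad(u_0,0).
$$
Divide its sides into segments with lengths in $[\frac12,1]$, and let
$p_0,\ldots,p_N$ be the division points in order. The gradient of $G$ vanishes
on the first two sides. Since $\phi'(0)=0$, it is $O(\gamma\rho)$ on the third
side, and hence at all points within distance $\rho$ of the path.

The points $p_i$ are at least $1/2$ apart, so at most $(4D+1)^2$ of them lie
within distance $D$ of a given one. A greedy coloring gives labels
$l(i)\in\{1,\ldots,m\}$ such that distinct points with the same label are more
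than $D$ apart. Fix unit vectors $e_l$ with third coordinate $l/m$, and put
$q_i=p_i+\rho e_{l(i)}$. The third coordinate of $q_i$ is $l(i)D$. Thus the
$q_i$ are at distance at least $D$ from each other and from the plane $x_3=0$.

We obtain $F$ by adding to $G$, for $0\leq i<N$, corrections at $q_i$ and $p_i$
such that
$$
 \nabla F(q_i)=p_i-p_{i+1},\qquad\nabla F(p_i)=\epsilon\,e_{l(i)},
$$
where $\epsilon>0$. We use the radius $D/3$ at $q_i$ and the radius $1/5$ at
$p_i$ for $i\geq1$. At $p_0$ we use a radius below $1/5$ and below the length
of the last step of the descent. These balls are disjoint. They contain none of
the earlier points of the descent or their perturbed points.

For small $\gamma$, the corrections at the $q_i$ have $\norm a\leq2$, so their
Hessians are at most $6C_0/D=\eta/2$. Since $\nabla G(p_0)=0$, the same bound
holds at all the $p_i$ if $\gamma$ is small, independently of $w$, and
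$\epsilon$ is then chosen small enough. Hence $\norm{\nabla^2F}\leq\eta$. At
$p_i$ the perturbed point is $q_i$ and the next iterate is $p_{i+1}$. As
$p_N=(u_0,0,0)$, the orbit is periodic, and the claim follows.

\emph{Superposition.} Apply the claim with $\eta=hL/j$ to obtain $\rho^{(j)}$
and $c^{(j)}$. Choose an admissible $w_j\geq12\cdot2^j$ so large that
$|\log\rho^{(j)}|+|\log c^{(j)}|\leq j^{-1}\log w_j$, and let $F_j$ be the
corresponding function. Define
$$
 f=\sum_{j\geq1}f_j,\qquad
 f_j(x)=\frac1{hw_j^4}F_j\bigl(w_j^2(x-(0,0,2^{-j}))\bigr).
$$
The rescaled boxes are disjoint and lie in one bounded set, and
$\norm{\nabla^2f_j}\leq L/j$. The series therefore converges in $C^2$, and
$\nabla f$ is $L$-Lipschitz. The rescaled orbit of $F_j$ is a SAM orbit for $f$
with stepsize $h$ and radius $\rho_j=\rho^{(j)}/w_j^2$. On it, the gradient
norm reaches $c^{(j)}/(hw_j)=\rho_j^{1/2+o(1)}$.
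\end{proof}

\section{Conclusion}\label{sec:conclusion}

For functions of class $C^{4n}$ and trajectories in a fixed compact set, the
floor $(L\rho)^{1/\alpha}$ bounds the gradient at all late iterates, up to a
factor that tends to one as $\rho\to0$. For analytic functions and small
$\rho$, the objective values also remain within $4(L\rho)^{2/\alpha}/L$ of a
critical value. Degenerate critical points may slow the approach to these
levels, but they do not raise them. The gradient bound fails for additive
errors of the same size, and it fails for normalized SAM on a $C^2$ function.

The admissible range of $\rho$ depends on the function and on the dimension,
and we have not made it explicit. We do not claim that the smoothness order
$4n$ is minimal, or that $f_*$ is a locally minimal value. Stepsizes above
$1/L$ and stochastic gradients are not covered.

\paragraph{Sources of the techniques.}
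Ending a block when the iterates leave a ball is related to the ``improve or
localize'' principle of \cite{Jin} and to the restart scheme of \cite{LiLin}.
The comparison \eqref{eq:average} between an average of gradients and the
gradient at an average is used in \cite{LiLin,Cutkosky}. The use of Yomdin's
theorem and of the \L{}ojasiewicz inequality to bound the oscillation of a
biased gradient method follows \cite{Tadic}.

\end{document}
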